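# Calibrating Simulators with Independent Inputs: Dimension-Free Performance Bounds under an Information Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-parametrized simulation model may not be identifiable from output data. One can still bound a performance measure by optimizing it over an eligibility set, the parameter values whose output features match the data. We study how much real data is needed to make such bounds tight. We allow arbitrary system logic and outputs. We assume that the inputs are independent, that their unknown laws range over a convex class within order-2 Rényi divergence $B\ge1$ of a baseline, and that the performance measure is the mean of a $[0,1]$-valued quantity. We show that suitable features turn $N$ observations into a confidence interval of length at most $\omega(\delta)+\delta$, with $\delta=O(\sqrt B\,N^{-1/4})$. Here $\omega(\delta)$ is the largest performance difference between two configurations whose *full* output laws are within $\delta$ in total variation or Hellinger distance. Given $B$, this radius depends on neither the number of parameters nor the output dimension. We also prove that no procedure attains a radius of smaller order for all such simulators. The results concern real data only: simulation is treated as unlimited, and the features may be exponentially many.

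## 1. Introduction

A stochastic simulator is often built to predict how a system would perform under a design that has never been tried. Its input distributions must then be inferred from the existing system, of which only the outputs may be recorded (Nelson 2016). This inverse problem has two difficulties. Many input configurations may produce the same output law. Moreover, the output may be a long trajectory, so that any test examines only a small part of its law.

Goeva et al. (2019) and Bai et al. (2021) respond by reporting bounds. The latter collect the parameter values that pass Kolmogorov–Smirnov (KS) tests on a list of output features into an *eligibility set*. Optimizing a performance measure over this set gives a valid confidence interval for any fixed list. Their theory leaves open whether the interval is informative. Two configurations can agree on every tested feature, differ elsewhere in the output, and make very different predictions.

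The natural benchmark is an oracle that knows the *entire* output law up to distance $\delta$. One could try to imitate it by estimating that law, but the data required grow with the dimension of the model. For nonparametric inputs, no finite sample size need suffice. We therefore ask whether features can match the oracle's bounds even when the output law cannot be learned.

Our answer is positive when the inputs are independent and their laws range over a convex class with *information budget* $B$. The budget bounds the divergence of the inputs of one run from a baseline. For any $[0,1]$-valued performance measure, there are features for which
$$N=O(B^2/\delta^4)$$
observations give an interval at most $\delta$ longer than the oracle's worst-case interval at radius $\delta$ (Theorems 1 and 2). Suppose, for example, that a run uses $T$ inputs with unrestricted laws on $D$ values. Then $B=T\log D$, so the requirement is polylogarithmic in the number of parameters of each input. Continuous nonparametric inputs with bounded likelihood ratios are also covered.

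It follows that calibration is, up to a factor $B^2$ and an accuracy term, at most quadratically harder than distinguishing two known configurations (Corollary 2). The order $B^2/\delta^4$ is optimal in the worst case, among all procedures and in both $B$ and $\delta$ (Theorem 4).

The proof uses a discriminator that first sees a few *input* vectors from each of two configurations, and then judges which of them produced an *output*. Conditioning on those vectors makes any mixture of input models behave nearly like a single input model. This restores enough convexity for a minimax argument. Fixing the input vectors at random then turns the discriminator into ordinary output features.

### 1.1. Comparisons with Existing Approaches

First, Goeva et al. (2019) prove coverage for nonparametric inputs and a scalar output, and introduce the identifiability gap of a performance measure. Bai et al. (2021) bound Type II errors in terms of the marginal laws of the chosen features. We use their aggregation schemes, with finite-sample critical values, and prove a guarantee relative to the full output law. More recent guarantees for features include identification of $p$-parameter dynamic models by $2p+1$ random features (Wieck-Sosa and Shalizi 2026) and error bounds for learned summaries (Li and Tang 2026). These concern finite-dimensional parameters. Gerber and Polyanskiy (2022) quantify the trade-off between real and simulated data for two hypotheses. Classical constructions for general models (Birgé 1983, Yatracos 1985) pay for the metric entropy of the model, which can be infinite here.

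Second, the closest statistical results are those of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Under regularity conditions, they show that the modulus at Hellinger radius $N^{-1/2}$ governs the estimation of an affine functional over a convex model. This covers a simulator with one unknown input draw. With several draws, the output law and the performance measure are polynomials in the input laws, and the output laws need not form a convex set. We show that the same two-point modulus still controls the problem, with worst-case radius $\sqrt B\,N^{-1/4}$. To our knowledge, both the upper and the lower bound are new. Our localized modulus follows the between-class modulus of Cai and Low (2004).

Third, the conditioning step is the *pinning*, or *correlation rounding*, argument of Montanari (2008), Barak et al. (2011) and Raghavendra and Tan (2012). Jain et al. (2019) discuss its total-correlation form and prove its optimality. Lemma 2 is a variant of this known argument. Our lower bound uses the standard second-moment method (Ingster and Suslina 2003).

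Our results have three limitations. The features come from an existence proof, and we give no efficient algorithm for finding them or optimizing over the eligibility set. The rate is a worst-case one, and particular problems can be easier. Finally, we match the oracle in the worst case and near a prescribed list of configurations. Theorem 5 shows that matching it at every configuration is impossible.

## 2. Calibration Framework

### 2.1. Input Models and Information Budget

A simulation run uses independent inputs $\xi=(\xi_1,\dots,\xi_T)$. The parameter is the tuple of their laws, $\theta=(Q_1,\dots,Q_T)\in\Theta$, and we write $Q^\theta=Q_1\otimes\cdots\otimes Q_T$. The system logic is a Markov kernel $\kappa$ that does not depend on $\theta$. It produces an output in $\mathcal X$ with law $P^\theta=\kappa Q^\theta$. All spaces are standard Borel.

We observe i.i.d. outputs $X_1,\dots,X_N\sim P^{\theta_0}$, where $\theta_0\in\Theta$, and denote their empirical law by $P_N$. The real inputs are not observed. We write $Pf=\int f\,dP$ and treat simulation as unlimited, so that $P^\theta f$ is available for every $\theta$. The target is
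$$\psi(\theta)=Q^\theta g,\qquad 0\le g\le1,$$
for a measurable function $g$ of the inputs. For instance, $g$ may indicate a missed deadline under a new staffing rule.

**Assumption 1.** *The set $\Theta$ is convex: if it contains $(Q_t)_t$ and $(Q'_t)_t$, then it contains $(\lambda Q_t+(1-\lambda)Q'_t)_t$ for all $\lambda\in[0,1]$.*

**Assumption 2.** *There are a product law $Q^b$ and a number $B\ge1$ such that every $\theta\in\Theta$ satisfies $Q^\theta\ll Q^b$ and*
$$\log\int\Big(\frac{dQ^\theta}{dQ^b}\Big)^2dQ^b\le B.$$

By Jensen's inequality, Assumption 2 implies the Kullback–Leibler bound
$$\mathrm{KL}(Q^\theta\|Q^b)\le B\quad\text{for all }\theta\in\Theta.\tag{1}$$

Assumption 1 permits i.i.d. streams, since the constraint $Q_s=Q_t$ is linear. It also permits moment constraints. Assumption 2 holds in each of the following cases, after rounding $B$ up to 1 if necessary.

- Each input has an arbitrary law on $D$ values, and $B=T\log D$.
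- Each input satisfies $dQ_t/dQ^b_t\le C$, the condition used by Goeva et al. (2019), and $B=T\log C$.
- The inputs satisfy $\sum_t\chi^2(Q_t\|Q^b_t)\le B$. Here $T$ is unrestricted.

We assume neither identifiability nor any smoothness of $\kappa$ or $g$.

### 2.2. Measuring Conservativeness via the Output Modulus

An eligibility set $\mathcal E\subset\Theta$ gives the bounds $Z_*=\inf_{\mathcal E}\psi$ and $Z^*=\sup_{\mathcal E}\psi$. The interval $[Z_*,Z^*]$ covers $\psi(\theta_0)$ whenever $\theta_0\in\mathcal E$. We assign it length zero if $\mathcal E$ is empty.

For laws with densities $p$ and $p'$, the total variation and Hellinger distances are
$$d_1(P,P')=\frac12\int|p-p'|,\qquad d_2(P,P')=\Big(\frac12\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}.$$
Both contract under Markov kernels. They satisfy $d_1\le\sqrt2\,d_2$, and $d_r\le\sqrt{\mathrm{KL}/2}$ for $r=1,2$. For a nonempty convex set $\Theta'\subset\Theta$, define
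$$\omega_r(\delta;\Theta')=\sup\{\psi(\theta)-\psi(\theta'):\ \theta\in\Theta,\ \theta'\in\Theta',\ d_r(P^\theta,P^{\theta'})\le\delta\},$$
and let $\omega_r(\delta)=\omega_r(\delta;\Theta)$.

The oracle optimizes $\psi$ over $\{\theta:d_r(P^\theta,P^{\theta_0})\le\delta\}$. The supremum over $\theta_0$ of the length of its interval is at least $\omega_r(\delta)$. The value $\omega_r(0)$ is the largest identifiability gap in the model. The following classical observation of Le Cam explains why the modulus constrains every method.

**Lemma 1.** *Suppose that $\psi(\theta)-\psi(\theta')>\varepsilon$. Suppose that, under both values, an interval has coverage at least $0.95$, and has length at most $\varepsilon$ with probability at least $0.95$. Then $N\ge1/(3\,d_2(P^\theta,P^{\theta'})^2)$.*

*Proof of Lemma 1.* Consider the event that the interval contains $\psi(\theta)$ and has length at most $\varepsilon$. Its probability is at least $0.9$ under $\theta$ and at most $0.05$ under $\theta'$. Since $d_2^2$ is subadditive over products, $0.85^2\le2N\,d_2(P^\theta,P^{\theta'})^2$. ∎

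## 3. Feature-Based Construction of Tight Bounds

We first extract features that separate every pair of configurations whose performances differ too much. We then aggregate them into an eligibility set.

### 3.1. Feature Extraction

For a measurable feature $f:\mathcal X\to[-1,1]$, define the scores
$$S_1(f;P,P')=\tfrac12(Pf-P'f),\qquad S_2(f;P,P')=Pf-P'f-\tfrac12(Pf^2+P'f^2).$$
They are maximized by $f=\operatorname{sign}(p-p')$ and $f=(p-p')/(p+p')$ respectively, with $0/0=0$. The maxima are $d_1(P,P')$ and $\frac12\int(p-p')^2/(p+p')$. Hence
$$d_r(P,P')^r\le\max_fS_r(f;P,P')\le1.\tag{2}$$

To separate many pairs at once, we must also separate their mixtures. A mixture of product laws is generally not a product law, so the modulus says nothing about it directly. The next lemma shows that conditioning makes it nearly a product.

**Lemma 2.** *Let $V$ be a random index with finitely many values. Let $R^v$ and $R^b$ be product laws with $\mathrm{KL}(R^v\|R^b)\le B'$ for every $v$. Given $V$, draw $W_0,\dots,W_J$ independently from $R^V$. Let $\bar R_j$ be the conditional law of $W_0$ given $W_{1:j}=(W_1,\dots,W_j)$, and let $\tilde R_j$ be the product of its marginals. Then*
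$$\sum_{j=0}^{J-1}\mathbb E\,\mathrm{KL}(\bar R_j\|\tilde R_j)\le B'.$$

*Proof of Lemma 2.* Write $W_{i,t}$ for coordinate $t$ of $W_i$, and $W_{i,<t}$ for the preceding coordinates. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\bar R_j\|\tilde R_j)=\sum_tI(W_{0,t};W_{0,<t}\mid W_{1:j}).$$
Given $V$, all coordinates of all the vectors are independent. Replacing $W_{0,<t}$ by $W_{j+1,<t}$ therefore leaves the joint law in the $t$-th term unchanged. That term is thus at most $I(W_{0,t};W_{j+1}\mid W_{1:j})$. Summing these bounds over $j$ gives
$$I(W_{0,t};W_{1:J})\le I(W_{0,t};V)\le\mathbb E\,\mathrm{KL}(R^V_t\|R^b_t).$$
Summing over $t$ completes the proof. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $r\in\{1,2\}$, $\delta\in(0,1]$, a function $g$ with values in $[0,1]$, and a nonempty convex set $\Theta'\subset\Theta$. Let $\eta_1=\delta/8$ and $\eta_2=\delta^2/16$. There are features $f_1,\dots,f_K:\mathcal X\to[-1,1]$ with*
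$$\log K\le150B^2/\delta^2$$
*such that, for all $\theta\in\Theta$ and $\theta'\in\Theta'$,*
$$\max_kS_r(f_k;P^\theta,P^{\theta'})\le\eta_r\quad\Longrightarrow\quad\psi(\theta)-\psi(\theta')\le\omega_r(\delta;\Theta')+\delta.\tag{3}$$

The features depend on the simulator and the target, but not on the real data. Two configurations that match on them may still have very different output laws. Theorem 1 says that their performances nevertheless obey almost the same bound as if their full output laws were close.

Convexity is used only to place a posterior mean in the model. For nonconvex classes, the same proof gives (3) with the modulus computed over their convex hulls.

### 3.2. Feature Aggregation

We allow $L$ targets $(g_l,\Theta_l)$, where $0\le g_l\le1$ and $\Theta_l\subset\Theta$ is nonempty and convex. Write $\psi_l$ and $\omega_{r,l}$ for the corresponding performance measures and moduli. Fix $\alpha\in(0,1)$ and take $\delta\in(0,1]$ with
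$$\delta\ \ge\ 18\sqrt B\,N^{-1/4}+24\sqrt{\frac{\log(2L/\alpha)}N}.\tag{4}$$

For the chosen $r$, pool the features that Theorem 1 gives for the $L$ targets. Let $K$ now denote their total number, and let $\Gamma=\log(2K/\alpha)$. According as $r=1$ or $r=2$, use
$$\mathcal E_1=\Big\{\theta\in\Theta:\ \sup_y|P^\theta(f_k\le y)-P_N(f_k\le y)|\le\sqrt{\tfrac{\Gamma}{2N}}\ \text{ for all }k\Big\},$$
$$\mathcal E_2=\Big\{\theta\in\Theta:\ |P^\theta f_k-P_Nf_k|\le\sqrt{\tfrac{2\Gamma\,\mathrm{Var}_{P^\theta}(f_k)}N}+\tfrac{2\Gamma}{3N}\ \text{ for all }k\Big\}.$$
These are finite-sample versions of the Bonferroni-corrected KS and sample-mean schemes of Bai et al. (2021).

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (4) hold. For $r=1,2$:*

*(a) For every $\theta_0\in\Theta$, we have $\mathbb P(\theta_0\in\mathcal E_r)\ge1-\alpha$.*

*(b) For every data set, every $l$, and all $\theta\in\mathcal E_r$ and $\theta'\in\mathcal E_r\cap\Theta_l$,*
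$$\psi_l(\theta)-\psi_l(\theta')\le\omega_{r,l}(\delta;\Theta_l)+\delta.$$

Part (a) controls Type I error and part (b) controls conservativeness. The fourth root arises because the Bonferroni correction requires $N\gtrsim\delta^{-2}\log K$, while $\log K\lesssim B^2/\delta^2$. The resulting radius has the familiar form $\sqrt{d/N}$, with $B\sqrt N$ in place of the parameter dimension $d$.

The Rényi budget is needed only to make the feature list finite. It can be weakened if the maximum over features is replaced by an exponential average.

**Theorem 3.** *Suppose that Assumption 1 holds, that (1) holds for a product law $Q^b$ and some $B\ge1$, and that $\delta\in(0,1]$ satisfies (4). Then the eligibility set defined in (EC.3) satisfies conclusions (a) and (b) of Theorem 2 with $r=2$.*

### 3.3. Implications for Performance Bounds

Assumptions 1 and 2 are in force throughout this subsection. We begin with the single target $(g,\Theta)$.

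**Corollary 1.** *Let $\delta_N$ be the right side of (4) with $L=1$, and suppose that $\delta_N\le1$. Take $\delta=\delta_N$. The interval $[Z_*,Z^*]$ obtained from $\mathcal E_r$ has coverage at least $1-\alpha$, and its length is always at most*
$$\omega_r(\delta_N)+\delta_N.$$
*If $\Theta$ is closed under coordinatewise convergence in total variation, this bound tends to $\omega_r(0)$ as $N\to\infty$.*

Thus a stability estimate for the noiseless inverse problem yields a statistical rate without any entropy condition. For example, if $\omega_r(\delta)=O(\delta^a)$ with $0<a\le1$, the length is $O(N^{-a/4})$.

We next compare with Lemma 1. Let $N^*(\varepsilon)$ be the least sample size for which some interval meets the coverage and length requirements of that lemma under every $\theta\in\Theta$. Let
$$\delta^*(\varepsilon)=\inf\{d_2(P^\theta,P^{\theta'}):\psi(\theta)-\psi(\theta')>\varepsilon\}.$$

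**Corollary 2.** *There is an absolute constant $C$ such that, for all $\varepsilon\in(0,1]$,*
$$\frac1{3\,\delta^*(\varepsilon)^2}\ \le\ N^*(\varepsilon)\ \le\ \frac{CB^2}{\min\{\delta^*(\varepsilon/2),\varepsilon\}^4}.$$

The global modulus can be pessimistic when identifiability varies across the model. Additional targets give a local guarantee. Let $\psi_+(\delta)$ and $\psi_-(\delta)$ be the supremum and infimum of $\psi$ over $\{\theta\in\Theta:d_1(P^\theta,P^{\theta_0})\le\delta\}$.

**Corollary 3.** *Fix $\theta_1,\dots,\theta_m\in\Theta$, and let $\delta\in(0,1]$ satisfy (4) with $L=2m+1$. The features can be chosen so that the interval from $\mathcal E_1$ has coverage at least $1-\alpha$ on all of $\Theta$, has length at most $\omega_1(\delta)+\delta$, and has the following property. If $d_1(P^{\theta_0},P^{\theta_i})\le\delta/24$ for some $i$, then with probability at least $1-\alpha$,*
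$$\psi_-(2\delta)-\delta\le Z_*\le\psi(\theta_0)\le Z^*\le\psi_+(2\delta)+\delta.$$

One may take $m$ as large as $e^{B\sqrt N}$ without changing the order of $\delta$. For instance, the list can be a fine grid of a parametric submodel. The interval remains valid over the nonparametric class, and it matches the oracle at the truth whenever a grid point reproduces the real output law closely enough.

The guarantee also tolerates a known amount of model error.

**Corollary 4.** *In the setting of Theorem 2, suppose instead that the data are i.i.d. from a law within total variation distance $\zeta\le\delta/48$ of $P^{\theta_0}$. If the threshold in $\mathcal E_1$ is increased by $\zeta$, then conclusions (a) and (b) still hold for $r=1$.*

## 4. Limits of Calibration

The radius $N^{-1/4}$ is larger than the radius $N^{-1/2}$ of the affine theory. The next theorem shows that this loss applies to every method.

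**Theorem 4.** *Let $B\ge3$, $N\ge B^2$ and $\delta_0=\sqrt B\,N^{-1/4}$. There is a simulator satisfying Assumptions 1 and 2, with binary inputs, finitely many outputs and an affine $\psi$, for which the following hold.*

*(a) For every $c>0$, we have $\omega_1(c\delta_0)\le62c^{1/3}+\delta_0$.*

*(b) There is $\theta_0\in\Theta$ under which every confidence interval with coverage $1-\alpha$ on $\Theta$, based on $N$ outputs, contains both $0$ and $1$ with probability at least $0.95-2\alpha$.*

To interpret this, let $\delta_0\to0$ and take any $\delta=o(\delta_0)$. Since $\omega_2(\delta)\le\omega_1(\sqrt2\delta)$, part (a) gives $\omega_r(\delta)+\delta\to0$ for both $r$. Yet every valid interval has length at least one with probability at least $0.95-2\alpha$. So the first term of (4) cannot be reduced in order, even at the price of a constant factor in the length. For $\delta_0\le1/8$, the same example attains the upper bound of Corollary 2 at $\varepsilon=1/2$, up to a constant factor.

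Finally, the local guarantee of Corollary 3 cannot hold at every configuration.

**Theorem 5.** *For every $N$, there is a simulator satisfying Assumptions 1 and 2 with $T=1$ and $B=\log4$ that has the following property. For every confidence interval with coverage $1-\alpha$ on $\Theta$, there is $\theta_0\in\Theta$ under which $\psi_+(\delta)\le2\delta$ for all $\delta$, but the interval contains $1$ with probability at least $0.95-\alpha$.*

# Supplementary Materials

## EC.1. Proofs of Theorems

### Proof of Theorem 1

Write $\eta=\eta_r=\frac14(\delta/2)^r$ and $\omega=\omega_r(\delta;\Theta')$. Let
$$\mathcal A=\{v=(\theta,\theta')\in\Theta\times\Theta':\psi(\theta)-\psi(\theta')>\omega+\delta\}.$$
We must find features such that every pair in $\mathcal A$ has some score above $\eta$. We may assume that $\mathcal A$ is nonempty.

Set $J=\lceil32B/\delta^2\rceil\le33B/\delta^2$, and define
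$$R^v=Q^\theta\otimes Q^{\theta'},\qquad\pi^v=(R^v)^{\otimes J},\qquad\rho=(Q^b\otimes Q^b)^{\otimes J},\qquad P^b=\kappa Q^b.$$
Then $\pi^v\ll\rho$ and $P^\theta\ll P^b$. Let $\mathcal F=\{F\in L^2(\rho\otimes P^b):|F|\le1\}$. Write $F_w=F(w,\cdot)$ and
$$U(F,v)=\int S_r(F_w;P^\theta,P^{\theta'})\,\pi^v(dw).$$
We will use the representation
$$S_r(f;P,P')=P\,a(f)+P'a(-f),$$
where $a(y)=y/2$ for $r=1$ and $a(y)=y-y^2/2$ for $r=2$. In both cases $a$ is concave and $|a|\le3/2$ on $[-1,1]$.

*Step 1: a discriminator for a given prior.* Let $\Pi$ be a finitely supported law on $\mathcal A$. Draw $V=(\theta,\theta')\sim\Pi$ and then $W=W_{1:J}\sim\pi^V$. By (1), Lemma 2 applies with $B'=2B$. It gives an index $j<J$ with
$$\mathbb E\,\mathrm{KL}(\bar R_j\|\tilde R_j)\le2B/J\le\delta^2/16.$$
By Markov's inequality, the event $H=\{\mathrm{KL}(\bar R_j\|\tilde R_j)\le\delta^2/8\}$ has probability at least $1/2$.

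Let $M=\mathbb E[Q^\theta\mid W_{1:j}]$ and $M'=\mathbb E[Q^{\theta'}\mid W_{1:j}]$. These are the laws of the two halves of a vector drawn from $\bar R_j$. Let $\bar\theta$ and $\bar\theta'$ be the coordinatewise posterior means of $\theta$ and $\theta'$ given $W_{1:j}$. Then $\tilde R_j=Q^{\bar\theta}\otimes Q^{\bar\theta'}$. By convexity, $\bar\theta\in\Theta$ and $\bar\theta'\in\Theta'$.

On $H$, the law $M$ is within $\delta/4$ of $Q^{\bar\theta}$ in both $d_1$ and $d_2$. The same holds for $M'$ and $Q^{\bar\theta'}$. Since $0\le g\le1$,
$$\psi(\bar\theta)-\psi(\bar\theta')\ge Mg-M'g-\frac\delta2=\mathbb E[\psi(\theta)-\psi(\theta')\mid W_{1:j}]-\frac\delta2>\omega.$$
The definition of $\omega$ now forces $d_r(P^{\bar\theta},P^{\bar\theta'})>\delta$. Contraction under $\kappa$ and the triangle inequality give
$$d_r(\kappa M,\kappa M')\ge\delta/2\quad\text{on }H.$$

Let $F_W$ be the maximizing feature in (2) for the pair $(\kappa M,\kappa M')$. Its explicit formula is jointly measurable, because both densities are finite mixtures with weights measurable in $W_{1:j}$. The score is affine in the pair of laws. Conditioning on $W_{1:j}$ therefore gives
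$$\int U(F,v)\,\Pi(dv)=\mathbb E\,S_r(F_W;\kappa M,\kappa M')\ge\mathbb E\,d_r(\kappa M,\kappa M')^r\ge\tfrac12(\delta/2)^r=2\eta.$$

*Step 2: one discriminator for all pairs.* We use the following case of Theorem 2 of Fan (1953). Let a real function be concave and upper semicontinuous in a variable ranging over a compact convex Hausdorff set, and affine in a variable ranging over a convex set. Then the maximum over the first variable and the infimum over the second can be interchanged.

The set $\mathcal F$ is convex and weakly compact. The map $F\mapsto U(F,v)$ is concave. It is norm-continuous on $\mathcal F$ by absolute continuity and dominated convergence, and is therefore weakly upper semicontinuous. The finitely supported priors on $\mathcal A$ form a convex set. Step 1 thus yields a single $F\in\mathcal F$ with
$$U(F,v)\ge2\eta\quad\text{for all }v\in\mathcal A.\tag{EC.1}$$
Fix a jointly measurable version with $|F|\le1$ everywhere. So far, Assumption 2 has been used only through (1).

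*Step 3: finitely many features.* For $v\in\mathcal A$, let
$$\varphi_v(w)=\big(S_r(F_w;P^\theta,P^{\theta'})-\eta\big)_+.$$
By (2), $0\le\varphi_v\le1$. By (EC.1), $\pi^v\varphi_v\ge\eta$. Assumption 2 gives $\int(d\pi^v/d\rho)^2d\rho\le e^{2JB}$, so the Cauchy–Schwarz inequality yields
$$\rho\varphi_v\ge\rho\varphi_v^2\ge\eta^2e^{-2JB}=:\gamma.$$

Draw $w_1,\dots,w_K$ independently from $\rho$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. The map $y\mapsto(y-\eta)_+$ is 1-Lipschitz and vanishes at zero. The symmetrization and contraction inequalities (Boucheron et al. 2013, Chapter 11) give
$$\mathbb E\sup_{v\in\mathcal A}\Big[\rho\varphi_v-\frac1K\sum_k\varphi_v(w_k)\Big]\le\frac2K\,\mathbb E\sup_{v\in\mathcal A}\sum_k\sigma_kS_r(F_{w_k};P^\theta,P^{\theta'}).$$
These suprema are measurable, because $L^1(P^b)$ is separable and the scores are continuous in the output densities, uniformly in $w$.

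By data processing, $\|dP^\theta/dP^b\|_{L^2(P^b)}\le e^{B/2}$ for all $\theta$. The right side is therefore at most
$$\frac{2e^{B/2}}K\sum_{s=\pm1}\mathbb E\Big\|\sum_k\sigma_k\,a(sF_{w_k})\Big\|_{L^2(P^b)}\le\frac{6e^{B/2}}{\sqrt K}.$$
For $K=\lceil144e^B/\gamma^2\rceil$, this is at most $\gamma/2$. Hence some realization satisfies $K^{-1}\sum_k\varphi_v(w_k)\ge\gamma/2$ for all $v\in\mathcal A$. With $f_k=F_{w_k}$, every pair in $\mathcal A$ has a score above $\eta$, which proves (3).

Finally, $\eta\ge\delta^2/16$ and $\log(1/\delta^2)\le\delta^{-2}-1$. Therefore
$$\log K\le\log145+B+4\log(1/\eta)+4JB\le13+B+\frac4{\delta^2}+\frac{132B^2}{\delta^2}\le\frac{150B^2}{\delta^2}.\qquad∎$$

### Proof of Theorem 2

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that a KS statistic exceeds $\sqrt{\Gamma/(2N)}$ with probability at most $2e^{-\Gamma}$. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) states that, for $|f|\le1$, the deviation $|P_Nf-P^{\theta_0}f|$ exceeds $\sqrt{2\Gamma\,\mathrm{Var}(f)/N}+2\Gamma/(3N)$ with probability at most $2e^{-\Gamma}$. Since $2Ke^{-\Gamma}=\alpha$, a union bound gives (a).

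For (b), condition (4) implies
$$\frac\Gamma N\le\frac{150B^2/\delta^2+\log(2L/\alpha)}N\le\frac{150\,\delta^2}{18^4}+\frac{\delta^2}{576}\le\frac{\delta^2}{288}.\tag{EC.2}$$

Suppose that $r=1$. The threshold in $\mathcal E_1$ is then at most $\delta/24$. For $\theta,\theta'\in\mathcal E_1$,
$$S_1(f_k;P^\theta,P^{\theta'})=\frac12\int_{-1}^1\big[P^{\theta'}(f_k\le y)-P^\theta(f_k\le y)\big]dy\le\frac\delta{12}\le\eta_1.$$

Suppose that $r=2$. We have $\sqrt{2\Gamma\,\mathrm{Var}_{P^\theta}(f_k)/N}\le\frac12P^\theta f_k^2+\Gamma/N$. For $\theta,\theta'\in\mathcal E_2$, adding their constraints gives
$$S_2(f_k;P^\theta,P^{\theta'})\le\frac{10\Gamma}{3N}\le\eta_2.$$
In both cases, (3) gives the conclusion. ∎

### Proof of Theorem 3

Steps 1 and 2 above give, for each target $l$, a function $F^l$ satisfying (EC.1) with $r=2$. Define
$$h^\theta_{l,s}(w)=s\,(P_N-P^\theta)F^l_w-\tfrac12P^\theta\big[(F^l_w)^2\big],\qquad s=\pm1,$$
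and
$$\mathcal E=\Big\{\theta\in\Theta:\ \sum_{l=1}^L\sum_{s=\pm1}\int e^{Nh^\theta_{l,s}(w)/2}\rho(dw)\le\frac{2L}\alpha\Big\}.\tag{EC.3}$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, every $f$ with $|f|\le1$ satisfies $Pe^{s(f-Pf)/2}\le e^{Pf^2/4}$. At $\theta=\theta_0$, each integral in (EC.3) therefore has expectation at most one. Markov's inequality gives (a).

Now let $\theta\in\mathcal E$, $\theta'\in\mathcal E\cap\Theta_l$ and $v=(\theta,\theta')$. By (1), $\mathrm{KL}(\pi^v\|\rho)\le2JB\le66B^2/\delta^2$. Apply the variational inequality $\pi h\le\mathrm{KL}(\pi\|\rho)+\log\int e^hd\rho$ to $Nh^\theta_{l,-1}/2$ and to $Nh^{\theta'}_{l,1}/2$. Using the last two inequalities in (EC.2), we obtain
$$U(F^l,v)=\pi^v\big(h^\theta_{l,-1}+h^{\theta'}_{l,1}\big)\le\frac{4\,(2JB+\log(2L/\alpha))}N\le\frac{\delta^2}{72}<2\eta_2.$$
By (EC.1), $v$ does not belong to the set $\mathcal A$ for target $l$. This is (b). ∎

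### Proof of Corollary 1

Coverage and the length bound follow from Theorem 2 with $\Theta_1=\Theta$. It remains to show that $\omega_r(\delta)\to\omega_r(0)$ as $\delta\downarrow0$.

Identify $\theta$ with the tuple of densities $dQ_t/dQ^b_t$. Each has norm at most $e^{B/2}$ in $L^2(Q^b_t)$. Thus $\Theta$ is a bounded, closed and convex subset of a Hilbert space, and is weakly sequentially compact.

Choose pairs $(\theta_n,\theta'_n)$ whose output distances tend to zero and whose performance differences tend to $\lim_{\delta\downarrow0}\omega_r(\delta)$. Pass to a subsequence with weak limit $(\theta,\theta')\in\Theta^2$. The product densities are bounded in $L^2(Q^b)$ and converge against product functions, so they converge weakly. Testing against $g$ shows that the performance differences tend to $\psi(\theta)-\psi(\theta')$. Testing against $\kappa(\cdot,A)$ for each output event $A$ shows that $P^\theta=P^{\theta'}$. The limit is therefore at most $\omega_r(0)$, and the reverse inequality is immediate. ∎

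### Proof of Corollary 2

The lower bound follows from Lemma 1. For the upper bound, we may assume that $\delta^*(\varepsilon/2)>0$. Take $\delta=\frac12\min\{\delta^*(\varepsilon/2),\varepsilon\}$, so that $\omega_2(\delta)+\delta\le\varepsilon$. With $L=1$ and $\alpha=0.05$, the right side of (4) is at most $65\sqrt B\,N^{-1/4}$. Theorem 2 therefore applies once $N\ge65^4B^2/\delta^4$. ∎

### Proof of Corollary 3

Use the target $(g,\Theta)$, together with $(g,\{\theta_i\})$ and $(1-g,\{\theta_i\})$ for $i=1,\dots,m$. Coverage and the length bound follow from Theorem 2.

Suppose that $\theta_0\in\mathcal E_1$ and $d_1(P^{\theta_0},P^{\theta_i})\le\delta/24$. For any $\theta\in\mathcal E_1$, the laws of each feature under $\theta$ and $\theta_i$ are within KS distance $3\delta/24=\eta_1$. By (3),
$$\psi(\theta)\le\psi(\theta_i)+\omega_1(\delta;\{\theta_i\})+\delta\le\psi_+(2\delta)+\delta.$$
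The same argument with $1-g$ gives the lower bound. ∎

### Proof of Corollary 4

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the actual law of the data. The triangle inequality then gives (a). Any two eligible values have scores at most $2(\delta/24+\zeta)\le\eta_1$, so (3) gives (b). ∎

### Proof of Theorem 4

The parameter consists of the target $\lambda$ and a nuisance vector $u$. One output channel reveals $\lambda$ when $u$ is small. A second reveals it when $u$ is large, but only in a direction that depends on $u$.

*Construction.* Let $b=B/3\ge1$, $n=\lceil20b\sqrt N\rceil$, $t=n^{-1/2}$ and $\beta=b\tan t$. Since $t\le\tan t\le2t$ and $n\le21b\sqrt N$,
$$\delta_0/8\le\beta\le\delta_0/3,\qquad t\le\beta,\qquad N\beta^2/n\le0.01.\tag{EC.4}$$

Let $\theta=(\lambda,u)\in[0,1]\times[-1,1]^n$. The independent inputs are a Bernoulli$(\lambda)$ variable $\Lambda$ and signs $\xi_j,\xi'_j$, each with mean $u_j\sqrt{b/n}$, for $j=1,\dots,n$. Their laws are affine in $\theta$, so Assumption 1 holds. Relative to uniform inputs, the budget is at most $\log2+2b\le B$. Take $g=\Lambda$, so that $\psi(\theta)=\lambda$.

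Let $G=\sin(t\sum_j\xi_j\xi'_j)$ and $s(u)=\|u\|_2^2/n$. By independence,
$$m(u):=\mathbb EG=\gamma\operatorname{Im}\prod_j\big(1+\mathrm i\beta u_j^2/n\big),\qquad\gamma=\cos^nt\ge\tfrac12.$$
The terms of order $k$ in this product have total size at most $\beta^k/k!$. Hence
$$|m(u)/\gamma-\beta s(u)|\le\sinh\beta-\beta\le\beta^3/5.$$
The function $m$ takes a common value $m_*$ on $\{-1,1\}^n$, and therefore
$$\Big|\frac{m_*-m(u)}{\gamma\beta}-(1-s(u))\Big|\le\frac{2\beta^2}5.\tag{EC.5}$$

The simulator tosses a fair coin to select a channel, and reports the channel together with its output.

- Channel 1 outputs a sign with conditional mean $\Lambda(m_*-G)/2$.
- Channel 2 outputs $\sigma\tilde\xi$ with conditional probability $\beta\Lambda$, and otherwise a uniform point of $\{-1,1\}^n$. Here $\sigma$ is an independent uniform sign. Independently for each $j$, the coordinate $\tilde\xi_j$ equals $\xi_j$ with probability $b^{-1/2}$ and is otherwise a fresh uniform sign.

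The mean in channel 1 is $\lambda(m_*-m(u))/2$. The density in channel 2, relative to the uniform law, is $1+\beta\lambda(q_u-1)$, where
$$q_u(y)=\frac12\prod_j(1+tu_jy_j)+\frac12\prod_j(1-tu_jy_j).$$
Norms and inner products of functions below refer to the uniform law on $\{-1,1\}^n$.

*Part (a).* Suppose that $d_1(P^\theta,P^{\theta'})\le\epsilon\beta$ with $\epsilon\le1$. Write $\theta'=(\lambda',u')$, $s=s(u)$, $s'=s(u')$ and $\Delta=\lambda(q_u-1)-\lambda'(q_{u'}-1)$. Then
$$d_1(P^\theta,P^{\theta'})=\frac18\big|\lambda(m_*-m(u))-\lambda'(m_*-m(u'))\big|+\frac\beta4\|\Delta\|_1.$$
The first term and (EC.5) give
$$|\lambda(1-s)-\lambda'(1-s')|\le16\epsilon+\beta.\tag{EC.6}$$

The second term gives $\|\Delta\|_1\le4\epsilon$. Also, $\|q_u\|_4\le(1+7/n)^{n/4}<6$, so $\|\Delta\|_4\le14$. By Hölder's inequality,
$$\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}\le10\epsilon^{1/3}.$$

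Let $A=\lambda uu^\top/n$ and $A'=\lambda'u'u'^\top/n$. Their Frobenius norms are $\lambda s$ and $\lambda's'$. For $i<j$, the coefficient of $y_iy_j$ in $\Delta$ is $(A-A')_{ij}$. The diagonal entries of $A-A'$ are at most $1/n$ in absolute value. By Bessel's inequality,
$$|\lambda s-\lambda's'|\le\|A-A'\|_F\le\big(2\|\Delta\|_2^2+1/n\big)^{1/2}\le15\epsilon^{1/3}+\beta.$$

Adding (EC.6) gives $|\lambda-\lambda'|\le31\epsilon^{1/3}+\delta_0$. This bound is trivial for $\epsilon>1$. Taking $\epsilon=8c$ and using $\beta\ge\delta_0/8$ proves (a).

*Part (b).* Let $\theta_0=(0,0)$, under which both channels are uniform. For $u\in\{-1,1\}^n$, the likelihood ratio of $P^{(1,u)}$ to $P^{\theta_0}$ equals $1$ in channel 1 and $1+\beta(q_u-1)$ in channel 2. For two such vectors $u,u'$, put $z=u^\top u'/n\in[-1,1]$. Then
$$\langle q_u,q_{u'}\rangle=\frac12\prod_j\Big(1+\frac{u_ju'_j}n\Big)+\frac12\prod_j\Big(1-\frac{u_ju'_j}n\Big)\le\cosh z\le1+z^2.$$

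Let $\bar P$ be the average of $(P^{(1,u)})^{\otimes N}$ over uniform $u\in\{-1,1\}^n$. Take $u,u'$ independent and uniform, so that $\mathbb Ee^{az}\le e^{a^2/(2n)}$ for every real $a$. With $Y$ an independent standard normal variable,
$$\begin{aligned}1+\chi^2\big(\bar P\,\|\,(P^{\theta_0})^{\otimes N}\big)&=\mathbb E\Big[1+\frac{\beta^2}2\big(\langle q_u,q_{u'}\rangle-1\big)\Big]^N\\&\le\mathbb Ee^{N\beta^2z^2/2}=\mathbb Ee^{\sqrt N\beta Yz}\le(1-N\beta^2/n)^{-1/2}\le1.01,\end{aligned}$$
where the last step uses (EC.4). Since $d_1\le\frac12\sqrt{\chi^2}$, the two laws of the data are within total variation distance $0.05$.

A valid interval contains $1$ with probability at least $1-\alpha$ under $\bar P$, and hence with probability at least $0.95-\alpha$ under $\theta_0$. Under $\theta_0$, it also contains $0$ with probability at least $1-\alpha$. This proves (b). ∎

### Proof of Theorem 5

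Let $n=10N^2$. The single input is a pair $(\Lambda,Y)\in\{0,1\}\times\{1,\dots,2n\}$. The output is $Y$, and $g=\Lambda$. Let $\Theta$ consist of the laws $Q$ for which $Q(1,y)$ is constant in $y$ and $Q(0,y)\le1/n$ for all $y$. This set is convex. Its densities relative to the uniform law are at most 4, so we may take $B=\log4$.

For a set $S$ of $n$ output values, let $\theta_S$ make $\Lambda=0$ and $Y$ uniform on $S$. Every $\theta\in\Theta$ satisfies $P^\theta(S^c)\ge\psi(\theta)/2$. Hence $\psi_+(\delta)\le2\delta$ when the truth is $\theta_S$.

Let $\theta_1$ be the configuration with $\Lambda=1$ and $Y$ uniform, so that $\psi(\theta_1)=1$. Compare $N$ outputs under $\theta_1$ with $N$ outputs under $\theta_S$ for a uniformly random $S$. In both cases, a repeated value occurs with probability at most $N^2/(2n)=0.05$. Given that there is no repetition, the two laws coincide. Their total variation distance is therefore at most $0.05$.

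A valid interval thus contains $1$ with probability at least $0.95-\alpha$ on average over $S$, and hence for some $S$. ∎
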